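# Optimality of an Inertial DC Algorithm for Random Nonconvex Quadratic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study quadratic programs over a box or the nonnegative orthant, with an indefinite Gaussian Hessian and a Gaussian linear term. Heavy-ball inertia is observed to speed up the DC algorithm (DCA), but the theory of inertial DC algorithms guarantees only a critical point and does not quantify the gain. Under an explicit stability condition, we determine the exact cost of solving these programs globally. There is an explicit $\rho<1$ such that, with high probability, an inertial DC iteration with constant step-size comes within $\varepsilon$ of the unique global minimizer in $(1+o(1))\log(1/\varepsilon)/\log(1/\rho)$ iterations. No algorithm that accesses the Hessian through matrix-vector products can improve the leading constant. Both statements hold whenever $\varepsilon\to0$ and $\log(1/\varepsilon)=o(n/\log n)$. On the orthant, the condition holds all the way to the threshold at which the problem becomes unbounded. By contrast, DCA and its inertial variants with the previously admitted step-sizes have a local rate no better than $1-4(1-\rho)^2$.

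## 1 Introduction

A difference-of-convex (DC) program asks to minimize $f_1-f_2$, where $f_1$ and $f_2$ are convex. The standard method is DCA [17]. De Oliveira and Tcheou [11] added a heavy-ball force [18] to it, which gives

$$x^{k+1}\in\operatorname{argmin}_x\big\{f_1(x)-\big(y^k+\gamma(x^k-x^{k-1})\big)^{\top}x\big\},\qquad y^k\in\partial f_2(x^k).\tag{1}$$

Let $\sigma_1,\sigma_2$ be the strong convexity parameters of $f_1,f_2$. The method InDCA of [11] takes $\gamma<\sigma_2/2$, and the refined method RInDCA of You and Niu [21] takes $\gamma<(\sigma_1+\sigma_2)/2$. In the experiments of [21], the larger step-size halves the iteration count on nonconvex quadratic programs and gives lower objective values in image denoising. This raises three questions. Which step-size is best? How much can inertia gain? How good is the point that is reached?

Worst-case analysis gives discouraging answers. Nonconvex quadratic programming is NP-hard, the general rates for DCA are sublinear [1, 13], and the heavy-ball method does not accelerate over the class of smooth strongly convex functions [12]. We therefore consider random instances of the quadratic example of [21], with a linear term added:

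$$\min\big\{\tfrac12x^{\top}Ax-b^{\top}x:\ x\in I^n\big\},\qquad A=L\,\mathrm{Id}-W.\tag{Q}$$

Here $I=[0,\infty)$, or $I=[\ell_-,\ell_+]$ with $-\infty<\ell_-\le0<\ell_+<\infty$. The matrix $W$ is a GOE matrix: it is symmetric, with independent entries $N(0,1/n)$ above the diagonal and $N(0,2/n)$ on it. The vector $b\sim N(0,s^2\mathrm{Id})$ is independent of $W$, and $L,s>0$ are fixed. For $L<2$, a positive fraction of the eigenvalues of $A$ are negative.

Several lines of work are close to ours. Average-case optimality of Polyak's momentum is known for unconstrained convex quadratics [19]. For a suitable $\gamma$, iteration (1) on (Q) turns out to be an approximate message passing (AMP) iteration [5, 6], whose Onsager correction is the inertial force. Bolthausen [6] showed that the iterates of such a scheme are Cauchy when first $n\to\infty$ and then $k\to\infty$. Montanari and Richard [15] used AMP to maximize a Gaussian quadratic form over nonnegative unit vectors up to a vanishing error. Li and Wei [14] followed AMP for $n/\operatorname{polylog}n$ iterations, with additive errors that are polynomial in $1/n$. Celentano, Fan and Mei [9] and Celentano [8] proved local convexity results for the related TAP free energy, and [9] obtained convergence of AMP for that problem at large signal strength. As for lower bounds, AMP has optimal estimation error among first-order methods for a fixed number of iterations [10, 16], and matrix-vector lower bounds up to constant factors are known for eigenvalue and least squares problems [7, 20]. To our knowledge, no earlier result gives the exact oracle complexity of globally solving a class of nonconvex constrained programs.

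Our *contributions*, under Assumption 1 below, are the following.

1. Iteration (1), with an explicit splitting and step-size, approaches the unique global minimizer of (Q) at any rate $\theta>\rho$, with constants independent of $n$ (Theorem 1).
2. No randomized algorithm using $o(n/\log n)$ products with $A$ attains a rate $\theta<\rho$ (Theorem 2). This determines the complexity of (Q), including its leading constant (Corollary 1).
3. The local rates of DCA, InDCA and RInDCA are no better than $1-4(1-\rho)^2$ (Theorem 3). As $\rho\to1$, the optimal inertia therefore gains a square root.

The main technical point is that the errors in both bounds are controlled *relative* to the current accuracy. This is what allows $\varepsilon$ to be exponentially small.

Section 2 contains notation and Gaussian tools, and Section 3 presents the algorithm with examples. The upper bound is proved in Section 4 and the lower bounds in Section 5. Section 6 concludes.

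## 2 Notations and preliminaries

We use the normalized inner product $\langle x,y\rangle=n^{-1}\sum_ix_iy_i$ and its norm $\|\cdot\|$. The objective of (Q), divided by $n$, is $f(x)=\frac12\langle x,Ax\rangle-\langle b,x\rangle$. Scalar functions act entrywise, and $G,G_0,G_1,G_2$ are independent standard normal variables. Constants $C,c>0$ may depend on $(I,L,s)$ and on the chosen rate, but not on $n$ or on the iteration index.

"With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$. We write $a\approx a'$ when $\|a-a'\|=o(1)$. We always work on events of high probability on which the errors are bounded by deterministic null sequences. Uniform estimates may thus be checked along arbitrary subsequences on which all bounded scalars converge.

We use four standard facts [2, 3, 22].

- **(G1)** An $a$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $t$ with probability at most $2e^{-t^2/(2a^2)}$.
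- **(G2)** The singular values of an $m\times d$ standard Gaussian matrix lie in $[\sqrt m-\sqrt d-t,\sqrt m+\sqrt d+t]$ with probability at least $1-2e^{-t^2/2}$.
- **(G3)** The spectral distribution of $W$ tends to the semicircle law on $[-2,2]$, and its extreme eigenvalues tend to $\pm2$.
- **(G4)** (Sudakov–Fernique) If two bounded Gaussian processes have equal means and $\mathbb E(X_a-X_{a'})^2\le\mathbb E(Y_a-Y_{a'})^2$ for all $a,a'$, then $\mathbb E\sup X\le\mathbb E\sup Y$.

For $\sigma,q>0$, put

$$\eta(t)=\operatorname{proj}_I(t/\sigma),\quad B=sG_0,\quad Z=\sqrt q\,G_1,\quad H=B+Z,\quad p=\mathbb P(H\in\sigma I).$$

**Assumption 1.** There are $\sigma,q>0$ such that $q=\mathbb E\,\eta(H)^2$, $L=\sigma+p/\sigma$ and $p<\sigma^2$.

This assumption is in force throughout. We set

$$\gamma=p/\sigma=\mathbb E\,\eta'(H),\qquad\rho=\sqrt p/\sigma=\big(\mathbb E\,\eta'(H)^2\big)^{1/2}<1.$$

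Then $L=\sigma+\gamma$, $\gamma=\rho^2\sigma$ and $L-2\sqrt p=\sigma(1-\rho)^2$. Let $\phi^*(t)=\max_{x\in I}(tx-\sigma x^2/2)$, so that $(\phi^*)'=\eta$. For $t\ge0$, define

$$\Psi(t)=\mathbb E\,\phi^*\big(\sqrt{s^2+t}\,G\big),\qquad\Sigma(t)=\mathbb E\,\eta\big(\sqrt{s^2+t}\,G\big)^2.$$

**Lemma 1.**

(i) The function $\gamma t/2-\Psi(t)$ attains its minimum at $t=q$.

(ii) The only solution of $\Sigma(t)=t$ is $q$.

(iii) $\mathbb E[G_1^2;\,H\in\sigma I]\le p$.

(iv) If $(Z,Z')$ is centered Gaussian, independent of $B$, with both variances $q$, then $\mathbb E\big(\eta(B+Z)-\eta(B+Z')\big)^2\le\rho^2\,\mathbb E(Z-Z')^2$.

*Proof.* (i) Gaussian integration by parts gives $\Psi'(t)=\mathbb P(\sqrt{s^2+t}\,G\in\sigma I)/(2\sigma)$. This is nonincreasing because $0\in I$, and it equals $\gamma/2$ at $q$.

(ii) Since $|\eta(at)|\le a|\eta(t)|$ for $a\ge1$, the ratio $\Sigma(t)/(s^2+t)$ is nonincreasing. The ratio $t/(s^2+t)$ is strictly increasing.

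(iii) With $v=s^2+q$, we have $\mathbb E[G_1^2-1\mid H]=(q/v)(H^2/v-1)$. For the normal density $\varphi$ and $a\le0\le a'$, we have $\int_a^{a'}(t^2-1)\varphi(t)\,dt=a\varphi(a)-a'\varphi(a')\le0$.

(iv) Condition on $B$ and let $c_m$ be the normalized Hermite coefficients of $\eta(B+\sqrt q\,\cdot)$. If $t$ is the correlation of $Z$ and $Z'$, the conditional left side is

$$2\sum_mc_m^2(1-t^m)\le2(1-t)\sum_mmc_m^2=2q(1-t)\,\mathbb E[\eta'(H)^2\mid B].$$

Averaging over $B$ gives the claim. ∎

Next we describe what matrix-vector products reveal about $W$. Let $\mathcal F_0$ be generated by $b$ and by a random seed independent of $(W,b)$. A *scheme* of length $T$ selects orthonormal vectors $u_1,\dots,u_T$, where $u_j$ is determined by $\mathcal F_0$ and $Wu_1,\dots,Wu_{j-1}$. We always take $\log n\le T=o(n)$. Let $\mathcal U_j=\operatorname{span}(u_1,\dots,u_j)$ and $\mathcal U=\mathcal U_T$. Let $\Pi_j$ be the orthogonal projector onto $\mathcal U_j$, and $P_j=\mathrm{Id}-\Pi_j$.

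The following lemma is a version of the conditioning method of [6], close to the form used in [14].

**Lemma 2.** For every scheme there are vectors $g_1,\dots,g_T\sim N(0,\mathrm{Id})$ with the following properties, where $\mathcal F_j=\mathcal F_0\vee\sigma(g_1,\dots,g_j)$ and

$$Jv=\sum_{j\le T}\langle v,u_j\rangle g_j,\qquad J^*v=\sum_{j\le T}\langle v,g_j\rangle u_j.$$

(i) The vector $g_j$ is independent of $\mathcal F_{j-1}$, the vectors $Wu_j$ and $u_{j+1}$ are $\mathcal F_j$-measurable, and $Wu_j-g_j\in\mathcal U_j$. Given $\mathcal F_j$, the matrix $P_jWP_j$ has the law of $P_j\widetilde WP_j$ for an independent GOE matrix $\widetilde W$.

(ii) W.h.p., $\|W\|\le3$ and $\|(W-J-J^*)v\|\le o(1)\|v\|$ for all $v\in\mathcal U$.

(iii) W.h.p., uniformly over bounded $v_1,v_2,v_3\in\mathcal U$, the empirical law of the rows of $(b,Jv_1,Jv_2,Jv_3)$ is within $o(1)$ of the law of $(B,Z_1,Z_2,Z_3)$ in the 2-Wasserstein distance. Here $(Z_a)$ is centered Gaussian, independent of $B$, and $\mathbb EZ_aZ_{a'}=\langle v_a,v_{a'}\rangle$.

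*Proof.* (i) We argue by induction. By rotational invariance, given $\mathcal F_{j-1}$, the following three objects are independent: the variable $\omega_{jj}=\langle u_j,Wu_j\rangle/\sqrt2\sim N(0,1/n)$, the standard Gaussian vector $P_jWu_j$ in $\mathcal U_j^\perp$, and the compressed GOE matrix $P_jWP_j$. Draw independent $\omega_{ij}\sim N(0,1/n)$ for $i<j$, and put

$$g_j=P_jWu_j+\sum_{i\le j}\omega_{ij}u_i.$$

This is a standard Gaussian vector independent of $\mathcal F_{j-1}$. The remaining components of $Wu_j$ are $\langle u_i,Wu_j\rangle=\langle g_i,u_j\rangle$ for $i<j$, which are already known.

(ii) These formulas give

$$(J+J^*-W)u_j=\sum_{i<j}\omega_{ij}u_i+(2-\sqrt2)\,\omega_{jj}u_j+\sum_{i>j}\omega_{ji}u_i.$$

The $\omega_{ij}$ with $i\le j$ are independent $N(0,1/n)$ variables. By (G3) in dimension $T$, this operator has norm $O(\sqrt{T/n})+o(1)$.

(iii) It suffices to treat orthonormal triples. If their coefficients in the basis $(u_j)$ are fixed, the rows are independent samples from the target law. The Wasserstein distance then has mean $o(1)$ and is $O(n^{-1/2})$-Lipschitz in the Gaussian entries. By (G1), it exceeds a fixed $\epsilon$ with probability $e^{-cn}$. A union bound over a net of $e^{O(T)}$ coefficient triples, together with $\|J\|\le2$ from (G2), completes the proof. ∎

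For $h\in\mathbb R^n$, let $D(h)$ be the diagonal matrix with entries $\sigma^{-1}\mathbf 1\{h_i\in\sigma I\}$. We record three elementary consequences of Wasserstein convergence.

- **(P1)** Empirical averages in Lemma 2(iii) converge for functions of at most quadratic growth that are continuous except where $B+Z_1$ is an endpoint of $\sigma I$.
- **(P2)** On any set of at most $\delta n$ coordinates, $Jv$ has norm at most $(\omega(\delta)+o(1))\|v\|$, where $\omega(\delta)\to0$ as $\delta\to0$.
- **(P3)** Suppose that the empirical law of $\bar h$ tends to the law of $H$, and that $h,h'\approx\bar h$. Then $\eta(h)-\eta(h')=\widetilde D(h-h')$, where $\widetilde D$ is diagonal, has entries in $[0,1/\sigma]$, and agrees with $D(\bar h)$ outside $o(n)$ coordinates.

For (P3), note that $H$ has no atoms. Hence $h_i$, $h_i'$ and $\bar h_i$ lie on the same linear piece of $\eta$ for all but $o(n)$ indices. We will also use the projection inequality

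$$\sigma\|\eta(h)-\eta(h')\|^2\le\langle h-h',\eta(h)-\eta(h')\rangle.\tag{2}$$

## 3 An inertial DC algorithm with optimal step-size

Let $\iota$ be the indicator function of $I^n$. For $\nu>0$, the objective of (Q) splits as $f_1-f_2$ with

$$f_1(x)=\tfrac\nu2x^{\top}x+\iota(x),\qquad f_2(x)=\tfrac12x^{\top}(\nu\,\mathrm{Id}-A)x+b^{\top}x.\tag{3}$$

We apply (1) with $\nu=\sigma$, $y^k=\nabla f_2(x^k)$ and the step-size $\gamma=\rho^2\sigma$.

> **Algorithm 1.** Set $x^{-1}=0$ and $x^0=\sqrt q\,(1,\dots,1)$. For $k=0,1,2,\dots$, compute
> $$x^{k+1}=\operatorname{proj}_{I^n}\Big(x^k-\tfrac1\sigma(Ax^k-b)+\rho^2(x^k-x^{k-1})\Big).$$

Each iteration uses one product with $A$, and the parameters depend only on $(I,L,s)$. Since $L=\sigma+\gamma$, the terms in $x^k$ that do not involve $W$ cancel, and

$$x^{k+1}=\eta(h^{k+1}),\qquad h^{k+1}=b+Wx^k-\gamma x^{k-1}.\tag{4}$$

This is the form of iteration studied in [6], and our starting point is taken from there.

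**Example 1 (Nonnegative orthant).** For $I=[0,\infty)$ we have $p=1/2$. Assumption 1 holds exactly when $L>\sqrt2$, with

$$\sigma=\frac{L+\sqrt{L^2-2}}2,\qquad\rho=\frac{L-\sqrt{L^2-2}}{\sqrt2},\qquad q=\frac{s^2\rho^2}{1-\rho^2}.$$

For $L<\sqrt2$, w.h.p. $A$ is not copositive [15], so (Q) is unbounded below. For $\sqrt2<L<2$, w.h.p. $A$ is copositive but indefinite, and the natural semidefinite relaxation fails to certify its copositivity [4]. As $L\downarrow\sqrt2$, we have $\rho\to1$.

**Example 2 (Box constraints).** Assumption 1 holds whenever $sL\ge\ell_+-\ell_-$. Indeed, for each $\sigma$ the proof of Lemma 1(ii) gives a unique solution $q(\sigma)$, which is continuous in $\sigma$. Moreover,

$$p/\sigma\le(\ell_+-\ell_-)/(\sqrt{2\pi}\,s)<L/2.$$

Hence $\sigma+p/\sigma=L$ has a root in $(L/2,L)$, and there $p/\sigma=L-\sigma<\sigma$. The number $L$ may be arbitrarily small, so that almost half of the eigenvalues of $A$ are negative.

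**Remark 1.** For $\nu=\sigma$ and $L<2$, the quadratic $f_2$ is not convex, so the theory of [11, 21] does not cover Algorithm 1. Nevertheless, as in [21], the strong convexity of $f_1$ compensates for the inertia. Let

$$\Phi(x,y)=\tfrac L2(\|x\|^2+\|y\|^2)-\langle x,Wy\rangle-\langle b,x+y\rangle.$$

The point $x^{k+1}$ minimizes the $\sigma$-convex function $\Phi(x^k,\cdot)-\frac\gamma2\|\cdot-x^{k-1}\|^2$ over $I^n$. For every symmetric $W$ and $k\ge2$, it follows that

$$\Phi(x^k,x^{k+1})\le\Phi(x^{k-1},x^k)-\tfrac{\sigma-\gamma}2\|x^{k+1}-x^{k-1}\|^2.$$

**Remark 2.** We have $\rho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$ with $\kappa=(L+2\sqrt p)/(L-2\sqrt p)$. The proof of Theorem 3 shows that the spectral distribution of $A$ on the optimal face tends to a law supported on $[L-2\sqrt p,L+2\sqrt p]$. Thus Algorithm 1 uses Polyak's parameters for that face. Neither nonconvexity nor the search for the face affects the rate.

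## 4 Convergence analysis

In this section the scheme orthonormalizes $x^0,\dots,x^{T-1}$. Whenever a vector depends on the earlier ones, an arbitrary new unit vector is used instead. We work on the event of Lemma 2.

### 4.1 An approximate fixed point

The first lemma is Bolthausen's argument [6] in our setting.

**Lemma 3.** There is a deterministic sequence $K\to\infty$, with $K\le\frac12\log n$, such that w.h.p. $\|x^k-x^{k-1}\|\le C\rho^k$ for $k\le K+1$. Moreover, the vectors $\bar x=x^K$, $z=J\bar x$ and $\bar h=b+z$ satisfy

$$\|\bar x\|^2\approx q,\qquad\eta(\bar h)\approx\bar x,\qquad h^{K+1}\approx\bar h\approx b+(W-\gamma)\bar x.$$

*Proof.* We show, for each fixed $k\ge0$, that $\|x^k\|^2\approx q$ and $J^*x^k\approx\gamma x^{k-1}$. For $k=0$ this follows from (P1), since every $Jv$ has empirical mean close to zero.

If it holds for $k$, then (4) and Lemma 2(ii) give $h^{k+1}\approx b+Jx^k$. By (P1), $\|x^{k+1}\|^2\approx\Sigma(q)=q$. By (P1) and Gaussian integration by parts, $\langle x^{k+1},Jv\rangle\approx\gamma\langle x^k,v\rangle$ uniformly over unit $v\in\mathcal U$. This completes the induction.

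Lemma 1(iv) now gives $\|x^{k+1}-x^k\|\le\rho\|x^k-x^{k-1}\|+o(1)$ for each fixed $k\ge1$. Let $K$ grow so slowly that all these errors, for $k\le K+1$, are at most $\rho^K$. The assertions follow. ∎

In particular, the empirical law of $\bar h$ tends to that of $H$. We write $\bar S=\{i:\bar h_i\in\sigma I\}$ and $D=D(\bar h)$.

### 4.2 Linear decay of the steps

**Lemma 4.** Let $\theta\in(\rho,1)$. W.h.p., $\|x^k-x^{k-1}\|\le C\theta^k$ for all $k<T$. Moreover, $x^k\approx\bar x$ and $h^k\approx\bar h$ uniformly for $K\le k<T$.

*Proof.* Put $w^k=x^{k+1}-x^k$, $\Delta^k=h^{k+1}-h^k$ and $a_k=\|\Delta^k\|+\|w^{k-1}\|$. By (4),

$$w^k=D_k\Delta^k,\qquad\Delta^{k+1}=Ww^k-\gamma w^{k-1},\tag{5}$$

where $D_k$ is a diagonal matrix of divided differences of $\eta$. Hence $a_{k+1}\le Ca_k$, and $a_K\le C\rho^K$ by Lemma 3.

Fix $\theta_1\in(\rho,\theta)$ and an integer $N$. Suppose that $K\le m<T-N$ and that $h^k\approx\bar h$ for $m\le k\le m+N$. We claim that

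$$a_{m+j}\le\big(C\theta_1^j+o(1)\big)a_m,\qquad0\le j\le N,\tag{6}$$

with $C$ independent of $N$. The system (5) is linear for given $D_k$, so we may rescale to $a_m=1$. The case $a_m=0$ is trivial.

Let $Q$ be the projector onto $\mathcal U\cap\bar x^\perp$, and put $J_\perp=JQ$ and $\bar q=\|\bar x\|^2$. Then

$$Jv=J_\perp v+\bar q^{-1}\langle\bar x,v\rangle z,\qquad J^*v=J_\perp^*v+\bar q^{-1}\langle z,v\rangle\bar x.$$

By Lemma 2(iii), the entries of $J_\perp v$ are empirically Gaussian and independent of those of $(b,z)$. Using (P1)–(P3) and $\bar x\approx\eta(\bar h)$, we obtain, for $V\in\{z,\bar x\}$,

$$\|D_kJ_\perp\|\le\rho+o(1),\quad J_\perp^*D_kJ_\perp\approx\gamma Q,\quad D_kV\approx DV,\quad J_\perp^*D_kV\approx0.\tag{7}$$

Define $\alpha_k=\langle\bar x,w^{k-1}\rangle/\bar q$, and

$$\zeta^m=\Delta^m-Jw^{m-1},\quad\beta_m=0,\qquad\zeta^{k+1}=J_\perp^*D_k\zeta^k,\quad\beta_{k+1}=\langle z,w^k\rangle/\bar q-\gamma\alpha_k.$$

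We show by induction that

$$\Delta^k\approx\zeta^k+J_\perp w^{k-1}+\alpha_kz+\beta_k\bar x.\tag{8}$$

Equality holds for $k=m$. If (8) holds for $k$, then (5) and (7) give $J_\perp^*w^k\approx\zeta^{k+1}+\gamma Qw^{k-1}$. Since $w^k,w^{k-1}\in\mathcal U$, Lemma 2(ii) yields

$$\Delta^{k+1}\approx J_\perp w^k+\alpha_{k+1}z+\big(J_\perp^*w^k-\gamma Qw^{k-1}\big)+\beta_{k+1}\bar x,$$

which is (8) for $k+1$.

Now insert (8) into $w^k=D_k\Delta^k$ and use (7). This gives the triangular system

$$\begin{aligned}\|\zeta^{k+1}\|&\le\rho\|\zeta^k\|+o(1),\\ (\alpha_{k+1},\beta_{k+1})^{\top}&=M(\alpha_k,\beta_k)^{\top}+O(\|\zeta^k\|)+o(1),\\ \|w^k\|&\le\rho\|w^{k-1}\|+O(\|\zeta^k\|+|\alpha_k|+|\beta_k|)+o(1).\end{aligned}$$

Here, with $X=\eta(H)$ and $\eta'=\eta'(H)$,

$$M=\frac1q\begin{pmatrix}\mathbb E[\eta'XZ]&\mathbb E[\eta'X^2]\\ \mathbb E[\eta'Z^2]-\gamma q&\mathbb E[\eta'XZ]\end{pmatrix}.$$

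The diagonal entries of $M$ agree, and $M_{12}\ge0\ge M_{21}$ by Lemma 1(iii). Both eigenvalues therefore have squared modulus $\det M$. By the Cauchy–Schwarz inequality,

$$\det M\le\gamma\,\mathbb E[\eta'X^2]/q\le\gamma/\sigma=\rho^2.$$

Solving the three recursions in order, and using (8), proves (6).

Choose $N$ with $C\theta_1^N<\theta^N/2$, so that $a_{m+N}\le\theta^Na_m$. Apply this successively for $m=K,K+N,\dots$. At each stage, the preceding blocks and the bound $a_{k+1}\le Ca_k$ give $\sum_{k=K}^{m+N}a_k\le C\rho^K=o(1)$. So the hypothesis $h^k\approx\bar h$ holds uniformly in the next block. The last incomplete block is covered by $a_{k+1}\le Ca_k$. ∎

### 4.3 Convergence to the global minimizer

Write $\Pi=\Pi_{K+1}$ and $P=P_{K+1}$. For an independent $g\sim N(0,\mathrm{Id})$, define

$$\hat Jx=J\Pi x+\|Px\|\,g.$$

Lemma 2(iii) also applies to the family $g_1,\dots,g_{K+1},g$. So, uniformly over bounded $x\in\mathbb R^n$, the rows of $(b,z,\hat Jx)$ are empirically Gaussian. The last two columns are independent of the first, and their covariance is the Gram matrix of $(\bar x,x)$.

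The next lemma is a form of Celentano's inequality [8].

**Lemma 5.** Let $\mathcal C$ be a compact subset of a ball of fixed radius, and let $\Lambda$ be continuous. If both are $\mathcal F_{K+1}$-measurable, then w.h.p.

$$\max_{x\in\mathcal C}\{\langle x,Wx\rangle+\Lambda(x)\}\le\max_{x\in\mathcal C}\{2\langle\hat Jx,x\rangle+\Lambda(x)\}+o(1).$$

*Proof.* By Lemma 2, $\langle x,Wx\rangle\approx2\langle J\Pi x,x\rangle+\langle Px,\widetilde WPx\rangle$ uniformly on $\mathcal C$. Put $X_y=\langle y,\widetilde Wy\rangle$ and $Y_y=2\|y\|\langle g,y\rangle$. A direct computation gives

$$\mathbb E(Y_y-Y_{y'})^2-\mathbb E(X_y-X_{y'})^2=\tfrac2n\Big[(\|y\|^2-\|y'\|^2)^2+2\big(\|y\|\|y'\|-\langle y,y'\rangle\big)^2\Big]\ge0.$$

Apply (G4) conditionally on $\mathcal F_{K+1}$, with $y=Px$ and common mean $2\langle J\Pi x,x\rangle+\Lambda(x)$. Both maxima concentrate by (G1). Finally, $\langle g,Px\rangle\approx\langle g,x\rangle$ because $\|\Pi g\|=o(1)$. ∎

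**Lemma 6.** There are constants $\delta,\mu>0$ such that the following hold w.h.p.

(i) Problem (Q) has a global minimizer, and every global minimizer satisfies $x\approx\bar x$.

(ii) $\langle e,Ae\rangle\ge\mu\|e\|^2$ for every $e$ with at most $\delta n$ nonzero entries outside $\bar S$.

*Proof.* (i) On the orthant, Lemma 5 bounds $\langle x,Wx\rangle$ over nonnegative unit vectors by $\max2\|(\hat Jx)_+\|+o(1)=\sqrt2+o(1)$. Since $L>\sqrt2$, we get $f(x)\ge c\|x\|^2-2s\|x\|$ on $I^n$. Hence, for both types of $I$, minimizers exist and lie in a ball of fixed radius $R$.

Let $f_0=\gamma q/2-\Psi(q)$. Since $\langle\bar x,W\bar x\rangle\approx2\langle z,\bar x\rangle$ and $\bar x\approx\eta(\bar h)$,

$$f(\bar x)\approx\tfrac\gamma2q+\tfrac\sigma2\|\bar x\|^2-\langle\bar h,\bar x\rangle\approx f_0.$$

Fix $\epsilon>0$ and let $\mathcal C=\{x\in I^n:\|x\|\le R,\ \|x-\bar x\|\ge\epsilon\}$, which we may assume nonempty. By Lemma 5, $\min_{\mathcal C}f\ge\min_{\mathcal C}\hat f-o(1)$, where

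$$\hat f(x)=\tfrac L2\|x\|^2-\langle b+\hat Jx,x\rangle.$$

For $\xi\in I$ and $t\in\mathbb R$, strong convexity gives $\frac\sigma2\xi^2-t\xi\ge-\phi^*(t)+\frac\sigma2(\xi-\eta(t))^2$. Together with (P1) and Lemma 1(i), this yields

$$\begin{aligned}\hat f(x)&\ge\tfrac\gamma2\|x\|^2-\Psi(\|x\|^2)+\tfrac\sigma2\|x-\eta(b+\hat Jx)\|^2-o(1)\\&\ge f_0+\tfrac\sigma2\|x-\eta(b+\hat Jx)\|^2-o(1).\end{aligned}$$

Suppose that $\hat f(x)\le f_0+o(1)$ along a sequence of points $x\in\mathcal C$. Then $x\approx\eta(b+\hat Jx)$. Taking norms gives $\|x\|^2\approx\Sigma(\|x\|^2)$, so $\|x\|^2\approx q$ by Lemma 1(ii). Lemma 1(iv) then gives $\|x-\bar x\|\le\rho\|x-\bar x\|+o(1)$, which contradicts $\|x-\bar x\|\ge\epsilon$.

Thus $\min_{\mathcal C}f\ge f_0+c(\epsilon)>f(\bar x)$ w.h.p. As $\epsilon$ is arbitrary, (i) follows.

(ii) Let $\mathcal C$ consist of the unit vectors with the stated support property. For $e\in\mathcal C$, put $a=\langle e,\bar x\rangle/\|\bar x\|$. By (P1) and Lemma 1(iii), the squared norm of $\hat Je$ on $\bar S$ is

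$$\mathbb E\big[(aG_1+\sqrt{1-a^2}\,G_2)^2;\,H\in\sigma I\big]+o(1)\le p+o(1).$$

By (P2) and the Cauchy–Schwarz inequality, $\langle\hat Je,e\rangle\le\sqrt p+\omega(\delta)+o(1)$. Since $L>2\sqrt p$, Lemma 5 proves (ii) for small $\delta$. ∎

**Theorem 1.** W.h.p., problem (Q) has a unique global minimizer $x_*$. For every $\theta\in(\rho,1)$ there is a constant $C$ such that, for every sequence $T=o(n)$, w.h.p. Algorithm 1 satisfies

$$\|x^k-x_*\|\le C\theta^k\qquad\text{for all }0\le k<T.$$

*Proof.* We may assume $T\ge\log n$. A global minimizer $x_*$ satisfies the first-order condition

$$x_*=\eta(h_*),\qquad h_*=b+(W-\gamma)x_*.$$

By Lemmas 3 and 6(i), $h_*\approx\bar h$.

Let $K\le k<T$ and $e=x^k-x_*$. By Lemma 4 and (P3), $e$ has $o(n)$ nonzero entries outside $\bar S$. By (4) and Lemma 4, $h^k-h_*=(W-\gamma)e+r$ with $\|r\|\le C\theta^k$. Inequality (2) and Lemma 6(ii) give

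$$\mu\|e\|^2\le\langle e,Ae\rangle\le\langle r,e\rangle.$$

Hence $\|e\|\le C\theta^k$. For $k<K$, add the bounds on the steps between $k$ and $K$. The same argument with a second minimizer in place of $x^k$, and $r=0$, proves uniqueness. ∎

## 5 Complexity lower bounds

### 5.1 Arbitrary algorithms

A *$k$-query algorithm* knows $b,I,L,s$ and may use randomness and unlimited computation. It chooses $k$ vectors adaptively, receives their products with $A$ (equivalently, with $W$), and outputs a vector $\hat x$. This includes every method that uses $k$ values or gradients of the objective.

As in [10, 16], we orthogonalize the queries. To reach exponentially small errors we need estimates that do not depend on the scale. We obtain them from the piecewise linearity of $\eta$. For a given scheme, let $J_j=JP_j$ and

$$\mathcal V_j=\operatorname{span}(b,u_1,\dots,u_{j+1},g_1,\dots,g_j).$$

This space is $\mathcal F_j$-measurable and contains $W\mathcal U_j$.

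**Lemma 7.** Let $T=o(n/\log n)$. W.h.p., uniformly over $j<T$, $h^\circ\in\mathcal V_j$ and $v\in\mathcal V_j+\mathbb R\,\eta(h^\circ)$, the matrix $D^\circ=D(h^\circ)$ satisfies

$$J_j^*D^\circ J_j\approx\tfrac1n(\operatorname{tr}D^\circ)\,P_j\Pi_T,\qquad\|J_j^*v\|+\|J_j^*D^\circ v\|\le o(1)\|v\|.$$

*Proof.* Condition on $\mathcal F_j$, so that $g_{j+1},\dots,g_T$ are independent standard Gaussian vectors. There are at most $2n$ hyperplanes on which some coordinate equals an endpoint of $\sigma I$. They divide $\mathcal V_j$ into $e^{O(T\log n)}=e^{o(n)}$ faces.

On each face, $D^\circ$ is constant and $\eta$ is affine. All the vectors $v$ and $D^\circ v$ arising from one face therefore lie in a single subspace of dimension $O(T)$. By (G2), for a fixed face and a fixed tolerance, each estimate fails with probability at most $e^{-cn}$. A union bound over the faces and over $j$ finishes the proof. ∎

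**Theorem 2.** For every $\theta\in(0,\rho)$ there is $c>0$ with the following property. For every sequence $k=o(n/\log n)$ and every sequence of $k$-query algorithms, w.h.p.

$$\|\hat x-x_*\|\ge c\,\theta^k.$$

*Proof.* Take $m=\lceil C_1(k+\log n)\rceil$, and put $y=x^m$, $h=h^m$ and $\tau=\theta^{k+1}/n$. If $C_1$ is large, Lemma 4 and Theorem 1 show that w.h.p.

$$y=\eta(h),\qquad\|h-b-(W-\gamma)y\|\le\tau,\qquad\|y-x_*\|\le\tau.\tag{9}$$

They also show that $\|y\|^2\approx q$ and that the empirical law of $h$ tends to that of $H$.

Consider the scheme that orthonormalizes first the $k$ queries of the algorithm, then $\hat x$, and then $x^0,\dots,x^m$. Its length is $o(n/\log n)$, and we work on the events of Lemmas 2 and 7 for this scheme. We have $\hat x\in\mathcal U_{k+1}$ and $y\in\mathcal U$. With $r_j=\|P_jy\|$,

$$\|\hat x-x_*\|\ge r_{k+1}-\tau.$$

We prove two claims along arbitrary sequences $j=j_n\le k$.

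*Claim 1. If $r_j\to0$ and $\tau/r_j\to0$, then $r_{j+1}\ge(\rho-o(1))r_j$.*

Write $y_\perp=P_jy$ and $r=r_j$. We apply Lemma 2(ii) to $y_\perp$ only, so that its error is $o(r)$. Then (9) gives

$$h=h^\circ+J_jy_\perp+\zeta+o(r),$$

where

$$h^\circ=b+(W-\gamma)\Pi_jy+\Pi_jJ^*y_\perp\in\mathcal V_j,\qquad\zeta=J_j^*y_\perp-\gamma y_\perp.$$

Here $\|\zeta\|=O(r)$ and $\|h-h^\circ\|=O(r)$. The empirical law of $h^\circ$ therefore tends to that of $H$, and $n^{-1}\operatorname{tr}D^\circ\to\gamma$. Since $(D^\circ)^2=D^\circ/\sigma$, Lemma 7 yields

$$J_j^*D^\circ J_j\approx\gamma P_j\Pi_T,\qquad J_j^*(D^\circ)^2J_j\approx\rho^2P_j\Pi_T.\tag{10}$$

By (P3), $y-\eta(h^\circ)=\widetilde D(h-h^\circ)$. By (P2), $\widetilde DJ_j\approx D^\circ J_j$. Hence

$$y=\eta(h^\circ)+D^\circ J_jy_\perp+\widetilde D\zeta+o(r).\tag{11}$$

Subtract $\Pi_jy$ from (11) and apply $J_j^*$. The vector $\eta(h^\circ)-\Pi_jy$ has norm $O(r)$, so by Lemma 7 it contributes $o(r)$. With (10), this gives

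$$\zeta=J_j^*\widetilde D\zeta+o(r).$$

Since $\|J_j^*\widetilde D\|\le\rho+o(1)$ and $\rho<1$, we conclude that $\zeta=o(r)$.

Now subtract $\Pi_{j+1}y$ from (11):

$$P_{j+1}y=v+D^\circ J_jy_\perp+o(r),\qquad v=\eta(h^\circ)-\Pi_{j+1}y.$$

The vector $v$ has norm $O(r)$. It belongs to $\mathcal V_j+\mathbb R\,\eta(h^\circ)$, because $u_{j+1}\in\mathcal V_j$. Lemma 7 gives $\langle v,D^\circ J_jy_\perp\rangle=o(r^2)$. By (10),

$$r_{j+1}^2\ge\|D^\circ J_jy_\perp\|^2-o(r^2)=(\rho^2-o(1))r^2.$$

*Claim 2. If $r_j$ is bounded away from zero, then so is $r_{j+1}$.*

Suppose instead that $r_{j+1}\to0$ along a subsequence. Then $y\approx\Pi_{j+1}y\in\mathcal V_j$, and $\alpha=\langle y,u_{j+1}\rangle$ is bounded away from zero. By (9) and Lemma 2(i),

$$h\approx h^\circ+\alpha g_{j+1}$$

for some bounded $h^\circ\in\mathcal V_j$. Since $g_{j+1}=J_ju_{j+1}$, inequality (2) and Lemma 7 give

$$\sigma\|\eta(h)-\eta(h^\circ)\|^2\le\alpha\big\langle g_{j+1},\Pi_{j+1}y-\eta(h^\circ)\big\rangle+o(1)=o(1).$$

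On the other hand, for small $c'>0$, at least $pn/2$ entries of $h$ lie in $\sigma I$ at distance at least $c'$ from its endpoints. The entries of $g_{j+1}$ are empirically Gaussian, so for small $c'$ all but $pn/4$ indices satisfy $|h_i-h_i^\circ|\ge c'$. At least $pn/4$ indices then have $|\eta(h_i)-\eta(h_i^\circ)|\ge c'/\sigma$, which is a contradiction.

By the two claims, there are $\delta,\delta'>0$ such that, for large $n$ and all $j\le k$,

$$\tau/\delta\le r_j\le\delta\ \Longrightarrow\ r_{j+1}\ge\theta r_j,\qquad\qquad r_j\ge\delta\ \Longrightarrow\ r_{j+1}\ge\delta'.$$

Since $r_0\approx\sqrt q$, induction gives $r_j\ge\min(\delta',\sqrt q/2)\,\theta^j$ for $j\le k+1$. The condition $r_j\ge\tau/\delta$ holds at every step because $\tau=\theta^{k+1}/n$. The theorem follows. ∎

Let $\mathcal N_n(\varepsilon)$ be the least $k$ for which some $k$-query algorithm achieves $\|\hat x-x_*\|\le\varepsilon$ with probability at least $1/2$. Letting $\theta$ tend to $\rho$ in Theorems 1 and 2 gives the main result.

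**Corollary 1.** If $\varepsilon_n\to0$ and $\log(1/\varepsilon_n)=o(n/\log n)$, then

$$\mathcal N_n(\varepsilon_n)=(1+o(1))\,\frac{\log(1/\varepsilon_n)}{\log(1/\rho)}.$$

Algorithm 1 attains this bound with probability tending to one.

### 5.2 DCA, InDCA and RInDCA

Let $\lambda$ be the largest eigenvalue of $A$. Both components in (3) are convex exactly when $\nu\ge\lambda$, and then $\sigma_1=\nu$ and $\sigma_2=\nu-\lambda$. The methods DCA, InDCA and RInDCA all use (1) with a step-size

$$0\le\gamma'<(\sigma_1+\sigma_2)/2=\nu-\lambda/2.$$

**Theorem 3.** W.h.p., the following holds for all $\nu\ge\lambda$ and $0\le\gamma'<\nu-\lambda/2$. The map $(x^k,x^{k-1})\mapsto(x^{k+1},x^k)$ is affine near $(x_*,x_*)$, and its linear part has spectral radius at least $1-4(1-\rho)^2$.

*Proof.* Let $S$ be the set of indices for which $(x_*)_i$ is interior to $I$. Almost surely, all principal submatrices of $A$ are invertible. For each of the finitely many faces of $I^n$, the stationary point on that face depends on $b$ only through its free coordinates. Hence, almost surely, $(Ax_*-b)_i\ne0$ for all $i\notin S$.

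The iteration map is therefore affine near $(x_*,x_*)$. On errors supported in $S$, it acts by

$$\nu e^{k+1}=(\nu+\gamma'-A_{SS})e^k-\gamma'e^{k-1}.$$

Since $h_*\approx\bar h$, the sets $S$ and $\bar S$ differ in $o(n)$ indices, and $|\bar S|/n\to p$. The set $\bar S$ is $\mathcal F_{K+1}$-measurable. By Lemma 2(i), $W$ differs from a GOE matrix independent of $\mathcal F_{K+1}$ by a matrix of rank $O(K)$. By eigenvalue interlacing and (G3), the spectral distribution of $W_{SS}$ tends to the semicircle law on $[-2\sqrt p,2\sqrt p]$. With Lemma 6(ii), the least eigenvalue $\mu_*$ of $A_{SS}$ satisfies

$$0<\mu_*\le L-2\sqrt p+o(1)=\sigma(1-\rho)^2+o(1).$$

The corresponding multipliers $t_1,t_2$ are the roots of $\pi(t)=\nu t^2-(\nu+\gamma'-\mu_*)t+\gamma'$. They satisfy

$$\frac1{1-t_1}+\frac1{1-t_2}=\frac{\pi'(1)}{\pi(1)}=\frac{\nu-\gamma'+\mu_*}{\mu_*}>\frac\lambda{2\mu_*}.$$

So one of them has $|1-t_i|\le4\mu_*/\lambda$. Since $\lambda\to L+2>\sigma$, the claim follows. ∎

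As $\rho\to1$, these methods thus need, in the local worst case, at least of order $(1-\rho)^{-2}$ iterations to reduce the error by a constant factor. Algorithm 1 needs of order $(1-\rho)^{-1}$. In Example 1, the two orders are $(L-\sqrt2)^{-1}$ and $(L-\sqrt2)^{-1/2}$.

## 6 Conclusion and perspective

For Gaussian quadratic programs satisfying Assumption 1, the three questions of the introduction have exact answers. The step-size $\gamma=\rho^2\sigma_1$ is optimal, it gains a square root over DCA, and the point reached is the global minimizer. No other use of matrix-vector products improves the leading term of the complexity.

These are average-case results, and the tuning uses the law of the data. The optimal iteration also uses a splitting whose second component is only weakly convex. Theorem 3 concerns local rates for the splittings (3), whereas Theorem 2 applies to all query algorithms.

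It remains open whether the parameters can be learned during the run without loss of rate, and whether the results extend to non-Gaussian data. For bounded boxes, it is also open what inertia can achieve when Assumption 1 fails.
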